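# The price of an unknown structure in flexible regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive models, varying coefficient models and projection pursuit models are linear spaces of functions that are preserved by shifts and by a common rescaling of the covariates. This paper determines the cost of knowing only that *some* model with this invariance holds. For models with $N$ parameters in $D$ covariates, the minimax risk is multiplied by $(1+N^{-1/D^2})^D$, up to a logarithmic factor in the second summand. Thus, for fixed $D$, the unknown structure costs $N^{1-1/D^2+o(1)}$ additional degrees of freedom. It is asymptotically free up to the sharp critical dimension $(2\log N/\log\log N)^{1/2}$. The upper bound is an oracle inequality with leading constant one that holds for every design. It gives one estimator that attains the exact minimax risk of every infinite-dimensional invariant model, uniformly over the models. The proof rests on a sparsification theorem for systems of differential equations. We also treat responses with a link function.

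## 1. Introduction

The varying coefficient model of Hastie and Tibshirani (1993) requires the analyst to say which covariates are multipliers and which are arguments of the coefficient functions. Lee, Mammen and Park (2012) let a covariate play both parts. Write $u(\mathbf x)=g(E[Y\mid \mathbf X=\mathbf x])$, where $g$ is a link function and $\mathbf x\in\mathbb R^D$, $D\ge2$. With continuous covariates and main effects included, their model reads

$$
u(\mathbf x)=\sum_{k\in\mathcal C}\Big\{f_{0k}(x_k)+\sum_{j\in J_k}x_jf_{jk}(x_k)\Big\},\qquad k\notin J_k. \tag{1.1}
$$

They obtained one-dimensional rates for known index sets. They suggested starting from the largest model and deleting terms, and they measured by simulation the loss against an oracle that knows the right terms. This raises a question about structured regression in general: how much is lost when the structure is not known?

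An answer should not depend on a chosen list of candidate structures. We therefore keep only two properties of (1.1). It is linear, and it does not refer to the origin or to the overall scale of the covariates. We call $M$ an *invariant model* if it is a linear subspace of $C(\mathbb R^D)$, closed under locally uniform convergence, and

$$
u\in M\quad\Longrightarrow\quad u(a\,\cdot+\mathbf b)\in M\qquad\text{for all }a>0,\ \mathbf b\in\mathbb R^D. \tag{1.2}
$$

After taking closures, the examples include:

- model (1.1), in any linear coordinates;
- the additive model of Stone (1985) and all hierarchical interaction models;
- projection pursuit models (Friedman and Stuetzle, 1981) with any set of directions;
- the index coefficient models of Fan, Yao and Cai (2003), for any index;
- the solutions of any system $Q_l(\partial)u=0$ with homogeneous polynomials $Q_l$.

Sums and intersections of invariant models are again invariant. Let $\mathcal P_k$ denote the polynomials of degree at most $k$. The sieves $M_k=M\cap\mathcal P_k$ are finite-dimensional invariant models, so the basic problem is a finite-dimensional one.

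Least squares in a known model of dimension $N$ has risk $\sigma^2N/n$. Let $\rho$ be the factor by which the minimax risk exceeds this value when we know only that $u$ lies in some invariant model of dimension at most $N$. Our main result is that, under the conditions of Section 3,

$$
\big(1+cN^{-1/D^2}\big)^D\le\rho\le\big(1+C\lambda N^{-1/D^2}\big)^D,\qquad \lambda=\log(2D)+\frac{\log n}{D^2}, \tag{1.3}
$$

with absolute constants $c$ and $C$. The lower bound is truncated at about $n/N$, the trivial bound in regression. No restriction is placed on the number of components or directions of a model, or on the number and order of its equations.

The upper bound does not follow by counting models. Every linear space between $\mathcal P_{k-1}$ and $\mathcal P_k$ is invariant. Hence the invariant models of dimension $N$ can depend on a number of real parameters of order $N^{2-2/D}$, an observation of Iarrobino (1972). For $D\ge3$ this is far more than $N$. We show instead that every model lies in a slightly larger one that has a very short description.

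Earlier work on structural adaptation treats specified families. Goldenshluger and Lepski (2009) adapt over additive multi-index models, and Baraud and Birgé (2014) over classes of composite functions. Their results give rates, in general with logarithmic factors. Exact constants go back to Pinsker (1980), and to Golubev (1992) for additive structures. Regression under a *given* differential constraint is studied by Doumèche, Bach, Biau and Boyer (2024). Doumèche (2026) obtains minimax rates in that setting, including the rate of dimension $D-1$ for elliptic equations.

Closest in spirit is the denoising of signals in an unknown shift-invariant space; see Juditsky and Nemirovski (2009) and Ostrovskii (2024). There a logarithmic loss is unavoidable, as it is in subset selection, where Foster and George (1994) called such a factor the risk inflation. To our knowledge, neither the absence of a first-order loss under (1.2), nor the exponent $1/D^2$, nor the critical dimension has been found before.

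Section 2 gives the sparsification theorem, and Section 3 establishes (1.3). Section 4 derives exact nonparametric constants, and Section 5 treats link functions. All proofs are in the Appendix.

## 2. Entropy of the class of invariant models

A *form* is a homogeneous real polynomial. Throughout, $n\ge2$, $1\le N\le n$, and $\lambda$ is as in (1.3). An invariant model of dimension at most $N$ is contained in $\mathcal P_{N-1}$; see Lemma 1 in the Appendix. For $0<\epsilon\le1$, put

$$
S=\big\lceil 70^D\,N^{1-1/D}(\lambda/\epsilon)^{D-1}\big\rceil. \tag{2.1}
$$

**Theorem 1.** *Let $M$ be an invariant model of dimension at most $N$, and let $0<\epsilon\le1$. There are a real $D\times D$ matrix $G$ and forms $Q_l$ of degree less than $N$, with at most $S$ nonzero coefficients in total, such that the invariant model*

$$
M'=\{p\in\mathcal P_{N-1}: Q_l(G\partial)p=0\text{ for all }l\} \tag{2.2}
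$$

*contains $M$ and satisfies $\dim M'\le(1+2\epsilon)^D\dim M$.*

For fixed $D$ and $\epsilon$, the larger model is specified by about $N^{1-1/D}$ numbers. This is negligible compared with the number of parameters that have to be fitted in it.

Let $\mu$ be any probability measure with compact support. We write $\|\cdot\|$ for the norm of $L_2(\mu)$, and $\Pi(V)$ for the orthogonal projection onto the image of a polynomial space $V$ in $L_2(\mu)$.

**Corollary 1.** *There is a finite family $\mathcal W_N$ of models of the form (2.2), with*

$$
\log|\mathcal W_N|\le CDS\log n
$$

*for an absolute constant $C$, that has the following property. For every $M'$ of the form (2.2), some $W\in\mathcal W_N$ satisfies*

$$
\max_{j<N}\|\Pi(M'_j)-\Pi(W_j)\|_{\rm op}\le n^{-2D}.
$$

The bound does not involve $\mu$ or the conditioning of the equations.

## 3. Estimation based on aggregation

We observe

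$$
Y(\phi)=\langle u,\phi\rangle+\sigma n^{-1/2}\xi(\phi),\qquad \phi\in L_2(\mu), \tag{3.1}
$$

where $\xi$ is standard Gaussian white noise on $L_2(\mu)$, and $\mu$ and $\sigma$ are known. If $\mu$ is the empirical measure of $n$ design points, this is Gaussian regression, with $Y(\phi)=n^{-1}\sum_iY^i\phi(\mathbf X^i)$. If $\mu$ has a density, it is the white noise model.

An oracle that knows a model $M$ of dimension at most $N$ may use least squares, or it may shrink the higher degrees. For weights $1\ge w_0\ge\dots\ge w_{N-1}\ge w_N=0$, define

$$
A(M,w)=\sum_{j<N}(w_j-w_{j+1})\Pi(M_j),\qquad \mathcal R(u;M,w)=E\|A(M,w)Y-u\|^2.
$$

Here $Y$ is identified with its projection onto $\mathcal P_{n-1}$. The choice $w_0=\dots=w_{N-1}=1$ gives least squares in $M$.

To define our estimator, take for each $N\le n$ the family $\mathcal W_N$ with

$$
\epsilon=\min\{1,\,C_1\lambda N^{-1/D^2}\}, \tag{3.2}
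$$

where $C_1$ is a large absolute constant. Let $\mathcal A_N$ consist of the operators $A(W,w)$ with $W\in\mathcal W_N$ and with all weights multiples of $1/\lceil\sqrt N\rceil$. Give each of them the penalty $\Delta_A=\log(n|\mathcal A_N|)$.

For a probability vector $\theta$ on the disjoint union of the $\mathcal A_N$, write $A_\theta=\sum_A\theta_AA$. We put $\hat u=A_{\hat\theta}Y$, where $\hat\theta$ minimizes

$$
\|Y-A_\theta Y\|^2+\frac12\sum_A\theta_A\|AY-A_\theta Y\|^2+\frac{\sigma^2}{n}\sum_A\theta_A\,(2\operatorname{tr}A+25\Delta_A). \tag{3.3}
$$

This is the aggregation criterion of Dai, Rigollet, Xia and Zhang (2014) and Bellec (2018). What is new is the family to which it is applied.

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds for every $\mu$ and every $u\in L_2(\mu)$ with $\|u\|\le n\sigma$. For all $N\le n$, all invariant models $M$ of dimension at most $N$ and all weights $w$,*

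$$
E\|\hat u-u\|^2\le\mathcal R(u;M,w)+\frac{\sigma^2}{n}r_N,\qquad r_N=N\big\{(1+C_0\lambda N^{-1/D^2})^D-1\big\}. \tag{3.4}
$$

The function $u$ need not belong to $M$, and the estimator does not use $N$. For fixed $D$ we have $r_N=o(N)$ as soon as $N/(\log n)^{D^2}\to\infty$.

Let $\Sigma_N$ be the union of all invariant models of dimension at most $N$. The factor in (1.3) is

$$
\rho=\frac{n}{\sigma^2N}\,\inf_{\tilde u}\ \sup_{u\in\Sigma_N,\ \|u\|\le n\sigma}E\|\tilde u-u\|^2,
$$

where the infimum is over all estimators. For the lower bound we make the following assumption.

**(A0)** For every $d$, any $d$ distinct monomials span a subspace of $L_2(\mu)$ of dimension at least $\min(d,n)$.

This holds if $\mu$ has a density. It also holds almost surely for the empirical measure of a sample of size $n$ from a density.

**Theorem 3.** *Under (A0), if $2000^D\le N\le n$, then*

$$
\min\Big\{\Big(1+\frac{N^{-1/D^2}}{48}\Big)^D,\ \frac{n-1}{N}\Big\}\le\rho\le\big(1+C_0\lambda N^{-1/D^2}\big)^D.
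$$

**Corollary 2.** *Assume (A0), $N\to\infty$, $n/N\to\infty$ and $\log n=O(\log N)$. Fix $\eta\in(0,1)$ and put $D_N=(2\log N/\log\log N)^{1/2}$.*

(i) *If $D$ is fixed, then $N\rho=N+N^{1-1/D^2+o(1)}$.*

(ii) *If $D\le(1-\eta)D_N$, then $\rho\to1$.*

(iii) *If $D\ge(1+\eta)D_N$, then $\rho\to\infty$.*

Thus the curse of dimensionality, which a known structure removes, returns through the search for the structure once $D$ passes $D_N$. In the range $\sqrt{\log N}\le D\le\log N/\log2000$, Theorem 3 places $\rho$ between $\min\{e^{cD},(n-1)/N\}$ and $(C\log D)^D$.

**Remark 1.** Both invariances are needed. Without rescaling, any $N/2$ frequencies define a model of dimension $N$, and one meets the logarithmic loss of subset selection. Without shifts, every polynomial of degree less than $N$ lies in the span of its $N$ homogeneous parts. The union of the models then contains a linear space with dimension of order $N^D$.

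**Remark 2.** A logarithmic factor separates the two bounds in Theorem 3, and we do not know whether it can be removed. The constants have not been optimized. The families $\mathcal A_N$ are very large, and we make no claim about efficient computation.

## 4. Exact minimax constants

Now let $\mu$ have a density, and let $M$ be an infinite-dimensional invariant model. Put $h(j)=\dim M_j-\dim M_{j-1}$, with $M_{-1}=\{0\}$. For $\beta,R>0$, let $a_j=(j+1)^\beta$ and

$$
\mathcal E_M(\beta,R)=\Big\{\sum_{j\ge0}u_j:\ u_j\in M_j\ominus M_{j-1},\ \sum_ja_j^2\|u_j\|^2\le R^2\Big\}.
$$

This class measures smoothness by the speed of polynomial approximation. Define $T$ and $V_n(M)$ by

$$
\frac{\sigma^2}{n}\sum_jh(j)\,a_j(T-a_j)_+=R^2,\qquad V_n(M)=\frac{\sigma^2}{n}\sum_jh(j)\,(1-a_j/T)_+. \tag{4.1}
$$

**Theorem 4.** (i) *Fix $D,\sigma,\beta$ and $R$. As $n\to\infty$, uniformly over all infinite-dimensional invariant models $M$,*

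$$
\inf_{\tilde u}\sup_{u\in\mathcal E_M(\beta,R)}E\|\tilde u-u\|^2\ \sim\ V_n(M)\ \sim\ \sup_{u\in\mathcal E_M(\beta,R)}E\|\hat u-u\|^2.
$$

*The estimators $\tilde u$ may use $M$, $\beta$ and $R$. The estimator $\hat u$ of Section 3 uses none of them.*

(ii) *If $\mu$ is uniform on the unit ball and $\overline M$ is the closure of $M$ in $L_2(\mu)$, then*

$$
\mathcal E_M(\beta,R)=\overline M\cap\mathcal E_{C(\mathbb R^D)}(\beta,R).
$$

In the setting of (ii), the smoothness condition therefore does not refer to the model. It is a Sobolev condition on $u$ itself, for the operator $\operatorname{div}\{(I-\mathbf x\mathbf x^\top)\nabla\}$, whose eigenspaces are $\mathcal P_j\ominus\mathcal P_{j-1}$.

For example, suppose that (1.1) has $q$ univariate functions. Then $h(j)=q$ for $j\ge3$, and (4.1) gives

$$
V_n(M)\sim\{(2\beta+1)R^2\}^{1/(2\beta+1)}\Big(\frac{\beta}{\beta+1}\cdot\frac{q\sigma^2}{n}\Big)^{2\beta/(2\beta+1)}.
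$$

The full model has $q=D^2$. The estimator $\hat u$ attains the constant for the true $q$. It is not told the index sets, the coordinate system, or even that the model has varying coefficient form. Since the convergence is uniform, the model may also change arbitrarily with $n$.

## 5. Extension to generalized responses

Let $(\mathbf X^i,Y^i)$, $1\le i\le n$, be i.i.d. The covariate has an arbitrary unknown distribution $P$ on $[0,1]^D$. We write $\|\cdot\|_P$ for the norm of $L_2(P)$ and $\|\cdot\|_\infty$ for the supremum norm on the cube. We assume the following, with known constants.

**(A1)** $E[Y\mid\mathbf X]=g^{-1}(u(\mathbf X))$ with $\|u\|_\infty\le b$. On $[-2b,2b]$, the derivative of $g^{-1}$ lies between two positive constants.

**(A2)** $E[\exp(t_0|Y|)\mid\mathbf X]\le c_0$ almost surely, for some $t_0,c_0>0$.

**Theorem 5.** *Under (A1) and (A2), there is an estimator $\check u$ such that, for all $N\le n$ and all $p\in\Sigma_N$ with $\|p\|_\infty\le b$,*

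$$
E\|\check u-u\|_P^2\le C\Big\{\|p-u\|_P^2+\frac{N+r_N}{n}\Big\}.
$$

*The constant $C$ depends only on $g$ and on the constants in (A1) and (A2).*

Here the leading constant is no longer one. However, for fixed $D$ and $N\ge(\log n)^{D^2}$ the last term is $O(N/n)$. So the usual risk bound for a known bounded sieve holds for all invariant sieves at once, with no logarithmic loss and no condition on the design.

## Appendix: Technical details

### A.1. Preliminaries

For an invariant model $M$, let $I_j$ be the space of forms $Q$ of degree $j$ such that $Q(\partial)p=0$ for all forms $p\in M$ of degree $j$. Put $I=\bigoplus_jI_j$. The next lemma is a version of Macaulay's classical duality.

**Lemma 1.** (i) *$M$ contains the derivatives and the homogeneous parts of each of its polynomials. Conversely, a finite-dimensional polynomial space with this property is an invariant model.*

(ii) *If $\dim M\le N$, then $M\subset\mathcal P_{N-1}$. If $\dim M=\infty$, then $M$ contains a nonzero form of every degree.*

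(iii) *Every $Q\in I$ annihilates $M$ in the sense of distributions, and $I$ is an ideal. A polynomial annihilated by $I$ belongs to $M$.*

**Proof.** By shift invariance and closedness, the mollifications of $u\in M$ lie in $M$. Hence the smooth members are dense, and their derivatives lie in $M$.

Let $T_j$ be the Taylor term of degree $j$ of a smooth $u\in M$ at a point $\mathbf b$. Then

$$
T_j(\mathbf x)=\lim_{a\downarrow0}a^{-j}\Big\{u(\mathbf b+a\mathbf x)-\sum_{i<j}a^iT_i(\mathbf x)\Big\}
$$

locally uniformly, so $T_j\in M$ by induction. This proves the first part of (i). The converse follows from Taylor's formula.

If $M$ has no nonzero form of degree $j$, then $T_j=0$ for all $u$ and $\mathbf b$, so $M\subset\mathcal P_{j-1}$. This gives (ii).

For $Q\in I_j$ we have $Q(\partial)u(\mathbf b)=Q(\partial)T_j=0$. By density, $Q$ annihilates $M$, and so $I$ is an ideal. The pairing $(Q,p)\mapsto Q(\partial)p$ is nondegenerate on forms of degree $j$. Applying this to each homogeneous part gives the last claim. ∎

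Order monomials of equal degree lexicographically, with $z_1\succ\dots\succ z_D$. Let $B\subset\mathbb N_0^D$ be the set of exponents that are not the leading exponent of any form in $I$. Since $I$ is an ideal, $B$ is a *lower set*: it is closed under decreasing a coordinate. By the duality above, it has $h(j)=\dim M_j-\dim M_{j-1}$ elements of degree $j$. For each $\alpha\notin B$, row reduction in $I_{|\alpha|}$ gives a form

$$
Q_\alpha=z^\alpha-\sum_{\nu\in B,\ |\nu|=|\alpha|,\ \nu\prec\alpha}c_{\alpha\nu}z^\nu\ \in I. \tag{A.1}
$$

We use the theorem of Galligo and of Bayer and Stillman on generic initial ideals; see Eisenbud (1995, Theorems 15.18, 15.20 and 15.23). In characteristic zero, after a generic invertible linear change of variables, the ideal of leading monomials of a homogeneous ideal is *strongly stable*. This means that if it contains $z^\gamma$, with $\gamma_j>0$ and $i<j$, then it contains $z_iz^\gamma/z_j$.

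### A.2. Proof of Theorem 1

We make this change of variables, which accounts for the matrix $G$, and work in the new coordinates. Put $s_i(\gamma)=\gamma_1+\dots+\gamma_i$ and $s(\gamma)=(s_1(\gamma),\dots,s_D(\gamma))$. Strong stability implies

$$
\gamma\in B,\quad s(\gamma')\le s(\gamma)\text{ coordinatewise}\quad\Longrightarrow\quad\gamma'\in B. \tag{A.2}
$$

To see this, suppose that $\gamma'\notin B$. Increase its last coordinate until $|\gamma'|=|\gamma|$. Then repeatedly take the largest $i$ with $s_i(\gamma')<s_i(\gamma)$. For this $i$ we have $\gamma'_{i+1}>0$, and we move one unit from coordinate $i+1$ to coordinate $i$. These steps stay outside $B$ and end at $\gamma$, a contradiction.

*Step 1: Rounding.* We keep the equations (A.1) only on a nearly geometric grid. The grid is a multivariate relative of the weakly geometric blocks of Cavalier and Tsybakov (2001). For an integer $s\ge0$, let $\mathcal T(s)=\{t_0,t_1,\dots\}$, where

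$$
t_0=0,\qquad t_{l+1}=t_l+1+\lfloor\epsilon(t_l+s/D)\rfloor.
$$

Given $\gamma\in\mathbb N_0^D$, define $\bar\gamma$ one coordinate at a time. For $i<D$, let $\bar\gamma_i$ be the largest element of $\mathcal T(s_{i-1}(\bar\gamma))$ not exceeding $\gamma_i$, where $s_0=0$. Put $\bar\gamma_D=\gamma_D$. Then

$$
0\le\gamma_i-\bar\gamma_i\le\epsilon\{\bar\gamma_i+s_{i-1}(\bar\gamma)/D\},
$$

and summation gives

$$
s(\gamma)\le(1+2\epsilon)\,s(\bar\gamma). \tag{A.3}
$$

Let $\Gamma$ be the set of all vectors $(\bar\gamma_1,\dots,\bar\gamma_{D-1})$ that arise in this way. For $\alpha'\in\Gamma$, let $\alpha=(\alpha',t)$, where $t\ge0$ is the least integer with $(\alpha',t)\notin B$. We keep $Q_\alpha$ if $|\alpha|<N$. These forms define $M'$, and $M\subset M'$ by Lemma 1.

*Step 2: The dimension of $M'$.* Put $B'=\{\gamma:\bar\gamma\in B\}$. Suppose that $|\gamma|<N$ and $\gamma\notin B'$. Then $\gamma\ge\bar\gamma\ge\alpha$ for a retained $\alpha$. For $p\in M'$, the equation $\partial^{\gamma-\alpha}Q_\alpha(\partial)p(0)=0$ expresses $\partial^\gamma p(0)$ through derivatives of the same order with lexicographically smaller exponents. Hence $p$ is determined by $(\partial^\gamma p(0))_{\gamma\in B'}$, and $\dim M'\le|B'|$.

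For a finite lower set $\Lambda\subset\mathbb N_0^d$, define

$$
\Lambda^+=\{v\in\mathbb N_0^d:\lceil v/(1+2\epsilon)\rceil\in\Lambda\}.
$$

We claim that $|\Lambda^+|\le(1+2\epsilon)^d|\Lambda|$. Perform the enlargement one coordinate at a time. The set remains a lower set, and a fibre with $\ell\ge1$ points becomes one with $\lfloor(1+2\epsilon)(\ell-1)\rfloor+1\le(1+2\epsilon)\ell$ points. This proves the claim.

Now let $\Lambda$ consist of all coordinate permutations of the vectors $s(\gamma)$, $\gamma\in B$. Sorting preserves the coordinatewise order, so $\Lambda$ is a lower set by (A.2). The map $s$ is a bijection from $\mathbb N_0^D$ onto the nondecreasing vectors. Thus $|B|$ is the number of orbits of the symmetric group on $\Lambda$. By (A.3), $s(B')\subset\Lambda^+$, so $|B'|$ is at most the number of orbits on $\Lambda^+$.

Consider a permutation with $d$ cycles. Its fixed points in $\Lambda$ form a lower set in $\mathbb N_0^d$, and its fixed points in $\Lambda^+$ form the enlargement of that set. The number of orbits is the average number of fixed points. Therefore

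$$
\dim M'\le|B'|\le(1+2\epsilon)^D|B|=(1+2\epsilon)^D\dim M.
$$

*Step 3: The number of coefficients.* The form $Q_\alpha$ has at most $1+h(|\alpha|)$ terms. We have

$$
h(j)\le\min\{(j+1)^{D-1},\ D^2N/(j+1)\}. \tag{A.4}
$$

The first bound counts all monomials of degree $j$. For the second, note that each $\nu\in B$ of degree $j$ has a coordinate with $\nu_i+1\ge(j+1)/D$. One index $i$ serves at least $h(j)/D$ of these points. Their segments $\{\nu-te_i:0\le t\le\nu_i\}$ are disjoint subsets of $B$. Hence $h(j)(j+1)/D^2\le N$.

Put $a=1/\lambda<1$. Then $D^a\le e$ and $N^{a/D}\le e^D$. For $j<N$, both bounds in (A.4) are at least one. Their geometric mean, with weight $(1-a)/D$ on the first, gives

$$
1+h(j)\le2D^2e^DN^{1-1/D}(j+1)^{-a}. \tag{A.5}
$$

For the grid $\mathcal T(s)$, put $y_l=t_l+(s+1)/D$. Since $1+\lfloor z\rfloor\ge(1+z)/2$ for $z\ge0$, we have $y_{l+1}\ge(1+\epsilon/2)y_l$. Consequently

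$$
s+t_l+1\ge y_l\ge e^{l\epsilon/3}(s+1)/D,
$$

and

$$
\sum_{t\in\mathcal T(s)}(s+t+1)^{-a}\le D^a\Big(1+\frac{3}{a\epsilon}\Big)(s+1)^{-a}\le\frac{11\lambda}{\epsilon}(s+1)^{-a}.
$$

Summing successively over the coordinates $D-1,\dots,1$ yields

$$
\sum_{\alpha'\in\Gamma}(|\alpha'|+1)^{-a}\le(11\lambda/\epsilon)^{D-1}.
$$

Since $|\alpha|\ge|\alpha'|$, (A.5) shows that the retained forms have at most

$$
2D^2e^DN^{1-1/D}(11\lambda/\epsilon)^{D-1}\le S
$$

terms in total. ∎

### A.3. Proof of Corollary 1

Put $K=\dim\mathcal P_{N-1}\le n^D$ and $\delta=n^{-2D}$. A system in (2.2) is given by a list of $S$ monomials, a division of the list into consecutive groups, a coefficient vector $c\in\mathbb R^S$, and the matrix $G$. Zero coefficients are allowed. There are at most $(2K)^S$ divided lists. We fix one of them.

Use the monomial basis of $\mathcal P_j$ and an orthonormal basis of the image of $\mathcal P_{N-1}$ in $L_2(\mu)$. Let $E_j$ be the matrix of the natural map from $\mathcal P_j$ to that image. Let $F_j(c,G)$ be the matrix of $p\mapsto(Q_l(G\partial)p)_l$ on $\mathcal P_j$. Its entries are polynomials of degree at most $N$ in $(c,G)$. For $t\ne0$, set

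$$
\Psi_j(c,G,t)=E_j\,(E_j^\top E_j+F_j^\top F_j+t^2I)^{-1}E_j^\top.
$$

The entries of $\Psi_j$ lie in $[-1,1]$. They are ratios of polynomials of degree at most $2NK$, with positive denominators.

Replace $c$ by $\tau c$ and let $\tau\to\infty$. The limit is the ridge regression operator for the subspace $\ker F_j=M'_j$. As $t\to0$, this tends to $\Pi(M'_j)$. So each tuple $(\Pi(M'_j))_{j<N}$ lies in the closure of the range of $(\Psi_j)_{j<N}$.

Compare every entry of every $\Psi_j$ with every multiple of $\delta/K$ in $[-1,1]$. The outcomes are the signs of $m\le3NK^3/\delta$ polynomials of degree at most $d=2NK$ in $v=S+D^2+1$ variables. Such a family has at most $(50dm)^v$ sign patterns; see Matoušek (2002, Theorem 6.2.1).

The tuples with a given sign pattern form a set of diameter at most $\delta$ in the maximum of the operator norms, and so does the closure of this set. From each closure that contains the tuple of a model (2.2), choose one such model. Since $S\ge D^2$, the logarithm of the total number of chosen models is at most $CDS\log n$. ∎

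### A.4. Proof of Theorem 2

We rescale so that $\sigma^2/n=1$. Then $\|u\|^2\le n^3$. The following lemma is essentially due to Bellec (2018). We include the short proof for our case.

**Lemma 2.** *Let finitely many symmetric operators $A$ satisfy $0\preceq A\preceq I$, and let $\sum_Ae^{-\Delta_A}\le1$. For every $A_0$ in the family, the estimator defined by (3.3) satisfies*

$$
E\|\hat u-u\|^2\le E\|A_0Y-u\|^2+25\Delta_{A_0}.
$$

**Proof.** The part of $u$ orthogonal to $\mathcal P_{n-1}$ adds the same amount to both sides. So we may take $Y=u+\xi$ in a Euclidean space.

The criterion equals $\frac12\|A_\theta Y\|^2$ plus an affine function of $\theta$. Its value at the vertex $A_0$ therefore exceeds its minimum by at least $\frac12\|\hat u-A_0Y\|^2$. Rearranging gives

$$
\|\hat u-u\|^2\le\|A_0Y-u\|^2+25\Delta_{A_0}+\max_A(Z_A-25\Delta_A),
$$

where

$$
Z_A=2\langle\xi,(A-A_0)Y\rangle-2\operatorname{tr}(A-A_0)-\tfrac12\|(A-A_0)Y\|^2.
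$$

Diagonalize $A-A_0$, with eigenvalues $b_i\in[-1,1]$, and put $v_i=b_iu_i$. Then

$$
Z_A=\sum_i\big\{(2b_i-b_i^2/2)(\xi_i^2-1)+(2-b_i)v_i\xi_i-(b_i^2+v_i^2)/2\big\}.
$$

For $|a|\le1/4$ we have $\log E\exp\{a(\xi_i^2-1)+c\xi_i\}\le2a^2+c^2$. It follows that $E\exp(Z_A/25)\le1$. By Jensen's inequality, the expected maximum is at most $25\log\sum_Ae^{-\Delta_A}\le0$. ∎

Now fix $N$, $M$ and $w$. Summation by parts gives

$$
\begin{aligned}
\mathcal R(u;M,w)={}&(1-w_0)^2\|u\|^2+\sum_{j<N}\{(1-w_{j+1})^2-(1-w_j)^2\}\,\|u-\Pi(M_j)u\|^2\\
&+\sum_{j<N}(w_j^2-w_{j+1}^2)\operatorname{rank}\Pi(M_j).
\end{aligned} \tag{A.6}
$$

We move from $A(M,w)$ to a member of $\mathcal A_N$ in three steps.

First, round the weights up to multiples of $1/L$, where $L=\lceil\sqrt N\rceil$. The eigenvalues of the operator increase within $[0,1]$ on the same eigenspaces. So the squared bias does not increase, and the variance increases by at most $2N/L$.

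Second, replace $M$ by the model $M'$ of Theorem 1. The distances in (A.6) do not increase. Since $M'_j\cap M=M_j$, each rank increases by at most $\dim M'-\dim M$. The risk therefore increases by at most $N\{(1+2\epsilon)^D-1\}$.

Third, replace $M'$ by the model $W$ of Corollary 1. The operator changes by at most $n^{-2D}$ in norm. The risk changes by at most $2n^{-2D}(n^3+n^D)\le4$.

There are at most $(N+1)^L$ rounded weight sequences, and $L\le S$. Lemma 2 now gives

$$
E\|\hat u-u\|^2\le\mathcal R(u;M,w)+N\{(1+2\epsilon)^D-1\}+C_2DS\log n, \tag{A.7}
$$

where $C_2$ is an absolute constant that does not depend on $C_1$.

Put $y=C_1\lambda N^{-1/D^2}$, so that $\epsilon=\min(1,y)$. By (2.1),

$$
S\lambda\le2\,(70/C_1)^DN\,y^D\epsilon^{1-D}=2\,(70/C_1)^DN\max(y,y^D).
$$

Also $\log n\le D^2\lambda$. Choose $C_1$ so that $2C_2D^3(70/C_1)^D\le1$ for all $D\ge2$. Then

$$
C_2DS\log n\le N\max(y,y^D). \tag{A.8}
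$$

Finally, $(1+2y)^D+y+y^D\le(1+3y)^D$. Hence (A.7) and (A.8) prove (3.4) with $C_0=3C_1$. ∎

### A.5. Proofs of Theorem 3 and Corollary 2

The upper bound in Theorem 3 is Theorem 2 with the least squares weights. For the lower bound, we show that $\Sigma_N$ contains a linear space whose dimension is considerably larger than $N$.

Put $d_k=\binom{k+D}{D}$, and choose $k$ with $d_k\le N<d_{k+1}$. Since

$$
2000^D\le N<\{e(k+1+D)/D\}^D,
$$

we have $k\ge576D$. As $D^{1/D}\le3/2$, it follows that $k^{1-1/D}\ge16D$. Put $s=\lfloor k^{1-1/D}/8\rfloor$. Then $D\le k^{1-1/D}/16\le s\le k/8$.

Let $p\in\mathcal P_{k+2s}$ be arbitrary, with homogeneous parts $p_j$. By Lemma 1, the space

$$
M=\mathcal P_{k-s}+\operatorname{span}\{\partial^\alpha p_j:\ j\le k+2s,\ \alpha\in\mathbb N_0^D\}
$$

is an invariant model, and it contains $p$. A derivative $\partial^\alpha p_j$ can lie outside $\mathcal P_{k-s}$ only if $(k+2s-j)+|\alpha|\le3s-1$. The number of such pairs $(j,\alpha)$ is at most

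$$
\binom{3s+D}{D+1}\le\frac{(4s)^{D+1}}{(D+1)!}\le\frac{s\,(k/2)^{D-1}}{(D-1)!}\le d_k-d_{k-s}.
$$

The middle inequality uses $(8s)^D\le k^{D-1}$. Thus $\dim M\le d_k\le N$, and we have proved

$$
\mathcal P_{k+2s}\subset\Sigma_N.
$$

From $k^D/D!\le N$ we get $k^{1/D}\le\frac32N^{1/D^2}$. Therefore

$$
d_{k+2s}\ge d_{k+1}\Big(1+\frac{s}{2k}\Big)^D\ge(N+1)\Big(1+\frac{N^{-1/D^2}}{48}\Big)^D. \tag{A.9}
$$

By (A0), $\mathcal P_{k+2s}$ contains $d=\min(d_{k+2s},n)$ orthonormal functions. In units with $\sigma^2/n=1$, all their combinations with coefficients in $[-n,n]$ satisfy the norm constraint. Give the coefficients independent priors with density $n^{-1}\cos^2(\pi t/2n)$ on $[-n,n]$. By the van Trees inequality, the Bayes risk is at least $d/(1+\pi^2/n^2)\ge d-1$. Together with (A.9), this proves Theorem 3. ∎

Part (i) of Corollary 2 follows directly. For the other parts, put $\ell=\log N$.

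In (ii), the quantity $z=\ell/D^2$ satisfies $z\ge(\log\ell)/\{2(1-\eta)^2\}$, and $\lambda=O(z)$. Hence

$$
D\lambda N^{-1/D^2}=O(\sqrt\ell\,ze^{-z})\to0,
$$

and both bounds in Theorem 3 tend to one.

In (iii), apply the lower bound to functions of the first $D'=\lfloor(1+\eta)D_N\rfloor$ covariates. An invariant model in these covariates is also invariant in all $D$ covariates. We have $2000^{D'}\le N$ for large $N$, and

$$
D'N^{-1/D'^2}=\ell^{\,1/2-1/\{2(1+\eta)^2\}+o(1)}\to\infty.
$$

This proves (iii). ∎

### A.6. Proof of Theorem 4

(i) We follow the argument of Pinsker (1980) and check that it is uniform. No constant below depends on $M$. Put $v=\sigma^2/n$, $\kappa=T^{1/\beta}$ and $w_j=(1-a_j/T)_+$.

By Lemma 1, $1\le h(j)\le(j+1)^{D-1}$. The upper bound and (4.1) give $R^2\le v\kappa^{2\beta+D}$, so that $\kappa\to\infty$ uniformly. The lower bound then gives $R^2\ge cvT^2\kappa$. Thus

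$$
\kappa\ge cn^{1/(2\beta+D)},\qquad vT^2\le C/\kappa. \tag{A.10}
$$

Fix $\eta\in(0,1)$. Give the coordinates in $M_j\ominus M_{j-1}$ independent centered normal priors with variance $(1-\eta)v(T/a_j-1)_+$. The Bayes risk is at least $(1-\eta)V_n(M)$.

Under this prior, $\sum_ja_j^2\|u_j\|^2$ is a weighted sum of independent $\chi_1^2$ variables. Its mean is $(1-\eta)R^2$, and its weights are at most $vT^2\le C/\kappa$. By Bernstein's inequality, the prior mass outside $\mathcal E_M(\beta,R)$ is at most $\exp(-c\eta^2\kappa)$.

We may restrict attention to estimators of norm at most $R$, and the prior satisfies $E\|u\|^4\le3R^4$. By the Cauchy–Schwarz inequality and (A.10), the complement of $\mathcal E_M(\beta,R)$ contributes $o(1/n)$ to their average risk. Since $V_n(M)\ge c/n$ and $\eta$ is arbitrary, the minimax risk is at least $(1-o(1))V_n(M)$, uniformly in $M$.

Least squares in $M_j$ has risk at most $R^2(j+1)^{-2\beta}+v(j+1)^D$ on the class. So the lower bound also shows that $V_n(M)\to0$ uniformly.

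For the upper bound, let $k$ be the last index with $w_k>0$, and put $N=\dim M_k$. By (4.1), every $u\in\mathcal E_M(\beta,R)$ satisfies

$$
\mathcal R(u;M_k,w)\le R^2/T^2+v\sum_jh(j)w_j^2=V_n(M).
$$

The map $\gamma\mapsto\lfloor\gamma/2\rfloor$ sends $B$ into itself and is at most $2^D$-to-one. Hence $N\le2^D\dim M_{\lfloor k/2\rfloor}$. Since $w_{\lfloor k/2\rfloor}\ge c$ for large $n$, we get $vN\le CV_n(M)$. In particular, $N\le n$ for large $n$.

Also $N\ge k+1\ge\kappa-1$. By (A.10), $r_N/N\to0$ uniformly. Theorem 2 now bounds the risk of $\hat u$ by $(1+o(1))V_n(M)$, which proves (i).

(ii) The argument rests on the known behaviour of orthogonal polynomials on the ball under differentiation; see, for example, Figueroa (2017). Let $Q\in I_r$ and $\omega=1-|\mathbf x|^2$. On polynomials, define

$$
\mathcal Lp=(-1)^rQ(\partial)\{\omega^rQ(\partial)p\}.
$$

The function in braces vanishes on the sphere together with its derivatives of order less than $r$. Integration by parts shows that $\mathcal L$ is symmetric in $L_2(\mu)$. It does not raise degrees, so it preserves each space $\mathcal P_j\ominus\mathcal P_{j-1}$.

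Let $u\in\overline M$, and let $u_j$ be its components in these spaces. By Lemma 1, $Q(\partial)u=0$ weakly in the ball. This equation extends by continuity to test functions in the Sobolev space $H_0^r$, which contains $\omega^rQ(\partial)u_j$. Thus

$$
0=\langle u,\mathcal Lu_j\rangle=\langle u_j,\mathcal Lu_j\rangle=\int\omega^r\{Q(\partial)u_j\}^2\,d\mu.
$$

By Lemma 1(iii), $u_j\in M$. It follows that $M_j\ominus M_{j-1}=M\cap(\mathcal P_j\ominus\mathcal P_{j-1})$, and that these spaces span $\overline M$. This proves (ii). ∎

### A.7. Proof of Theorem 5

Take the families $\mathcal W_N$ for Lebesgue measure on the cube, with $\epsilon$ as in (3.2). For $W\in\mathcal W_N$, put $\Delta_W=\log(n|\mathcal W_N|)$. Then $\sum_We^{-\Delta_W}\le1$, and $\Delta_W\le r_N$ by (A.8).

Let $p$ be as in the theorem. Choose a model $M$ of dimension at most $N$ that contains $p$, and then choose $M'$ and $W$ by Theorem 1 and Corollary 1. Projections at distance less than one have equal rank, so $\dim W\le N+r_N$.

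Expansion in Legendre polynomials gives $\|f\|_\infty\le N^D\|f\|$ on $\mathcal P_{N-1}$. Hence $p_0=\Pi(W)p$ satisfies $\|p_0-p\|_\infty\le b/n^2$. It remains to construct an estimator whose risk is at most

$$
C\big\{\|p_0-u\|_P^2+(\dim W+\Delta_W)/n\big\} \tag{A.11}
$$

for every $W$ in the families and every $p_0\in W$ with $\|p_0\|_\infty\le2b$. We do this by a standard two-stage procedure. Split the sample into halves of sizes $n_1$ and $n_2$, with empirical measures $P_1$ and $P_2$. Write $\psi=g^{-1}$, and let $P$ also denote the joint law of $(\mathbf X,Y)$.

*Fitting.* Let $\hat p_W$ minimize $P_1(Y-\psi(f))^2$ over $f\in W$ with $\|f\|_\infty\le2b$. Put $\phi_f=(Y-\psi(f))^2-(Y-\psi(p_0))^2$. By (A1),

$$
P\phi_f\ge2c\|f-p_0\|_P^2-C\|p_0-u\|_P^2.
$$

Since $P_1\phi_{\hat p_W}\le0$, it follows that

$$
c\|\hat p_W-p_0\|_P^2\le C\|p_0-u\|_P^2+\sup_f\big\{(P-P_1)\phi_f-c\|f-p_0\|_P^2\big\}.
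$$

The function $\phi_f$ is Lipschitz in $f(\mathbf X)$ with constant $U=C(1+|Y|)$. We symmetrize with independent random signs $\zeta$ and apply the contraction inequality. That inequality remains valid with an additive term inside the supremum that does not depend on the signs (Meir and Zhang, 2003). The expected supremum is therefore at most

$$
E\sup_{f\in W}\big\{2P_1(\zeta Uf)-c\|f\|_P^2\big\}=\frac1c\sum_iE\{P_1(\zeta Ue_i)\}^2\le\frac{C\dim W}{n},
$$

where $(e_i)$ is an orthonormal basis of $W$ in $L_2(P)$. Thus

$$
E\|\hat p_W-u\|_P^2\le C\big\{\|p_0-u\|_P^2+\dim W/n\big\}. \tag{A.12}
$$

*Selection.* Condition on the first half of the sample. Put

$$
Z_W=(Y-\psi(\hat p_W))^2-(Y-\psi(u))^2,\qquad d_W^2=PZ_W=\|\psi(\hat p_W)-\psi(u)\|_P^2.
$$

We have $|Z_W|\le C(1+|Y|)\,|\psi(\hat p_W)-\psi(u)|$. By (A2) and Taylor expansion, there is a constant $t>0$ such that $Pe^{-tZ_W}\le\exp(-td_W^2/2)$. Jensen's inequality gives

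$$
E\max_W\big\{d_W^2/2-P_2Z_W-\Delta_W/(tn_2)\big\}\le0.
$$

Let $\hat W$ minimize $P_2(Y-\psi(\hat p_W))^2+\Delta_W/(tn_2)$, and put $\check u=\hat p_{\hat W}$. Conditionally on the first half, we obtain

$$
E\,d_{\hat W}^2\le2\min_W\big\{d_W^2+\Delta_W/(tn_2)\big\}.
$$

Together with (A1) and (A.12), this proves (A.11). ∎

## References

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* **50** 285–314.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46** 30–59.

Cavalier, L. and Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* **10** 247–282.

Dai, D., Rigollet, P., Xia, L. and Zhang, T. (2014). Aggregation of affine estimators. *Electron. J. Stat.* **8** 302–327.

Doumèche, N. (2026). Minimax rates for imperfect physics-informed regression. arXiv:2610.29532.

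Doumèche, N., Bach, F., Biau, G. and Boyer, C. (2024). Physics-informed machine learning as a kernel method. arXiv:2402.07514.

Eisenbud, D. (1995). *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, New York.

Fan, J., Yao, Q. and Cai, Z. (2003). Adaptive varying-coefficient linear models. *J. R. Stat. Soc. Ser. B* **65** 57–80.

Figueroa, L. E. (2017). Orthogonal polynomial projection error measured in Sobolev norms in the unit ball. *J. Approx. Theory* **220** 31–43.

Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.* **22** 1947–1975.

Friedman, J. H. and Stuetzle, W. (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.* **76** 817–823.

Goldenshluger, A. and Lepski, O. (2009). Structural adaptation via $L_p$-norm oracle inequalities. *Probab. Theory Related Fields* **143** 41–71.

Golubev, G. K. (1992). Asymptotic minimax estimation of regression in the additive model. *Probl. Inf. Transm.* **28** 101–112.

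Hastie, T. and Tibshirani, R. (1993). Varying-coefficient models. *J. R. Stat. Soc. Ser. B* **55** 757–796.

Iarrobino, A. (1972). Reducibility of the families of 0-dimensional schemes on a variety. *Invent. Math.* **15** 72–77.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. *Appl. Comput. Harmon. Anal.* **27** 157–179.

Lee, Y. K., Mammen, E. and Park, B. U. (2012). Flexible generalized varying coefficient regression models. *Ann. Statist.* **40** 1906–1933.

Matoušek, J. (2002). *Lectures on Discrete Geometry*. Springer, New York.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* **4** 839–860.

Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. Preprint.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16** 120–133.

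Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.
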